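\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\sure}{\textup{SURE}}
\newcommand{\edf}{\textup{edf}}
\newcommand{\Risk}{\textup{Risk}}
\newcommand{\ropt}{r_\star}
\newcommand{\shat}{\widehat{s}}
\newcommand{\uhat}{\widehat{u}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\lfro}[1]{\|#1\|_{\textup{F}}}
\newcommand{\opnorm}[1]{\|#1\|_{\textup{op}}}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{The excess optimism of least-squares backfitting\\ stopped by SURE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

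\begin{abstract}
  Cauchois, Ali, and Duchi bound the excess degrees of freedom of a
  SURE-tuned linear estimator of a Gaussian mean in terms of the oracle risk
  and the logarithm of the number of candidates. We determine how far their
  bound can be improved when SURE chooses the stopping time of least-squares
  backfitting, or of cyclic boosting with symmetric shrinking smoothers, with
  $d$ blocks. The number of iterations plays no role. For normalized oracle
  risk at most $r$, with $r$ and $d$ above a numerical constant, the largest
  possible excess degrees of freedom has order $\sqrt{r \log d} + \log d$ and
  the smallest has order $-\min\{r, \sqrt{r \log d}\}$. In particular,
  Tibshirani and Rosset's conjecture that excess optimism is nonnegative fails
  for linear estimators. The logarithm is invisible on the risk curve: in
  expectation, SURE minimizes that curve to within $O(\sqrt{r} + 1)$ for every
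  $d$.
\end{abstract}

\section{Introduction and setting}

We observe
\begin{equation*}
  Y = \theta_0 + Z, \qquad Z \sim \mathsf{N}(0, \sigma^2 I_n),
\end{equation*}
with $\theta_0 \in \R^n$ unknown and $\sigma^2$ known. We rescale so that
$\sigma = 1$. A finite family of matrices $\{H_s\}_{s \in S}$ gives linear
estimators $H_s Y$, with residual maps $A_s = I - H_s$. Their risks, the oracle
risk, and Stein's unbiased risk estimate are
\begin{equation*}
  R(s) = \norm{A_s \theta_0}^2 + \lfro{H_s}^2, \qquad
  \ropt = \min_{s \in S} R(s), \qquad
  \sure(s) = \norm{A_s Y}^2 + 2 \tr H_s .
\end{equation*}
Let $\shat$ minimize $\sure$ over $S$, and write
$\Risk = \E \norm{H_{\shat} Y - \theta_0}^2$ for the risk of the tuned
estimator. Although $\E[\sure(s)] = R(s) + n$ for fixed $s$, the minimized
criterion is biased for $\Risk + n$. \citet{TibshiraniRo19} call the shortfall
the \emph{excess optimism}. Half of it is the \emph{excess degrees of freedom},
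\begin{equation}
  \label{eqn:edf}
  \edf = \tfrac12 \big( \Risk + n - \E[\sure(\shat)] \big) = \E[\xi_{\shat}],
  \qquad
  \xi_s = Z^T H_s Z - \tr H_s - Z^T A_s \theta_0 .
\end{equation}
They show that
\begin{equation}
  \label{eqn:risk-bound}
  \Risk \le \ropt + 2\, \edf ,
\end{equation}
and they conjecture that $\edf \ge 0$. \citet{CauchoisAlDu21} correct their
analysis of subset regression and extend it to all linear estimators. When the
$H_s$ have operator norms bounded by a numerical constant and $\ropt \le r$,
their theorem reads
\begin{equation}
  \label{eqn:cad}
  \edf \lesssim \sqrt{r \log |S|}
  + \log |S| \Big( 1 + \log_+ \frac{\log |S|}{r} \Big).
\end{equation}

The factor $\log |S|$ is sometimes wasteful. If the $H_s$ are \emph{ordered
smoothers}, meaning that they are symmetric, commute, and increase between $0$
and $I$, then $\Risk - \ropt \lesssim \sqrt{\ropt} + 1$ whatever the size of
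$S$~\citep{Kneip94}. This covers ridge regression and the early stopping of
gradient descent with a small step size. We ask what replaces $\log |S|$ for
iterative methods that update one block at a time. Their iterates are in
general neither symmetric nor commuting.

\paragraph{Backfitting and early stopping}
Fix symmetric matrices $B_1, \ldots, B_d$ with $0 \preceq B_j \preceq I$, which
we call blocks. Starting from the zero fit, step $t$ applies one block to the
current residual and adds the result to the fit, so that
\begin{equation}
  \label{eqn:iteration}
  A_0 = I, \qquad A_t = (I - B_{j_t}) A_{t-1}, \qquad H_t = I - A_t .
\end{equation}
The steps come in consecutive \emph{sweeps} of length $d$, each of which uses
every block once. The order may change between sweeps but does not depend on
$Y$. It is \emph{cyclic} if it is always $1, \ldots, d$. The set $S$ is any
finite set of times at which we may stop.

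When $B_j$ is the orthogonal projection onto the span of the $j$th group of
predictors, \eqref{eqn:iteration} is least-squares
backfitting~\citep{BujaHaTi89}, also known as block coordinate descent.
Rank-one projections give ordinary coordinate descent. For other $B_j$ it is a
cyclic form of $L_2$ boosting~\citep{BuhlmannYu03}. We do not treat penalized
backfitting or greedy choices of the block.

\paragraph{Earlier work}
Like \eqref{eqn:cad}, the oracle inequalities of \citet{ArlotBa09} and
\citet[Prop.~3.1]{Bellec18} for arbitrary linear estimators grow with the number
of candidates, and so here with the number of iterations. The bounds of
\citet{Kneip94} and \citet{BellecYa19} do not, but they require ordered
smoothers or a union of a few ordered families. Our upper bound extends Kneip's
theorem to matrices that need not be symmetric or commute. It chains along a
monotone parameter, as \citet{KunzelPoYa14} and \citet{BellecYa19} do, and it
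adapts an inequality that \citet{Sakai95} used to prove convergence of products
of projections. Our examples use the known fact that many projections onto
slowly turning subspaces act almost as a rotation; see \citet{Oikhberg99} and
\citet{KopeckaPa17}.

\paragraph{Notation}
We write $C$ for a numerical constant that may change between occurrences. The
relation $f \lesssim g$ means $f \le C g$, the relation $f = O(g)$ means
$|f| \le C g$, and $f \asymp g$ means $f \lesssim g \lesssim f$. The Euclidean,
Frobenius, operator, and Schatten-$4$ norms are $\norm{\cdot}$, $\lfro{\cdot}$,
$\opnorm{\cdot}$, and $\norm{\cdot}_{S_4}$. For a random variable,
$\norm{X}_{L^p} = \E[|X|^p]^{1/p}$. For a square matrix we set
$q(M) = Z^T M Z - \tr M$, which has mean zero and variance at most
$2 \lfro{M}^2$.

\section{The range of the excess degrees of freedom}

Let $\mathcal{D}(r, d)$ be the set of values that $\edf$ takes for the
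iteration~\eqref{eqn:iteration} with $d$ blocks, as the dimension, the blocks,
the orders, the set $S$, and $\theta_0$ vary subject to $\ropt \le r$.

\begin{theorem}
  \label{theorem:range}
  There is a numerical constant $C_0$ such that for all $r, d \ge C_0$,
  \begin{equation*}
    \sup \mathcal{D}(r, d) \asymp \sqrt{r \log d} + \log d
    \qquad \text{and} \qquad
    -\inf \mathcal{D}(r, d) \asymp \min\big\{ r, \sqrt{r \log d} \big\}.
  \end{equation*}
  Orthogonal projections in cyclic order attain both rates.
\end{theorem}

Thus $\log |S|$ in \eqref{eqn:cad} can be replaced by $\log d$, and by nothing
of smaller order. We state the general upper bound and the two examples behind
the theorem in the next two subsections. The proofs begin in
Section~\ref{sec:proof-range}.

\subsection{Estimators with nested training error}

No step of \eqref{eqn:iteration} increases the training error, whatever the
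data. The following definition isolates this property and a quantitative form
of it.

\begin{definition}
  Let $S$ be totally ordered and let $G_s = A_s^T A_s$. The family $\{H_s\}$ is
  \emph{nested} if $G_t \preceq G_s \preceq I$ for all $s \le t$. For
  $\kappa \ge 1$, it is \emph{$\kappa$-ordered} if in addition
  \begin{equation}
    \label{eqn:ordered}
    (H_t - H_s)^T (H_t - H_s) \preceq \kappa \, (G_s - G_t)
    \qquad \text{for all } s \le t .
  \end{equation}
\end{definition}

Condition~\eqref{eqn:ordered} says that the squared change in the fit is at most
$\kappa$ times the drop in training error. Ordered smoothers are $1$-ordered.

\begin{theorem}
  \label{theorem:upper}
  Let $\{H_s\}_{s \in S}$ be a finite nested family. Then
  \begin{equation}
    \label{eqn:curve}
    \E\big[ R(\shat) - \ropt \big]
    + \E\big| \sure(\shat) - \norm{Z}^2 - \ropt \big|
    \lesssim \sqrt{\ropt + 1},
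  \end{equation}
  and consequently
  \begin{equation}
    \label{eqn:near-identity}
    \Risk = \ropt + 2\, \edf + O\big( \sqrt{\ropt + 1} \big).
  \end{equation}
  If the family is also $\kappa$-ordered, then
  \begin{equation}
    \label{eqn:edf-upper}
    |\edf| \lesssim \sqrt{\ropt \log(e \kappa)} + \log(e \kappa).
  \end{equation}
\end{theorem}

The next lemma, proved in Section~\ref{sec:proof-sweeps}, shows that the
theorem applies to backfitting.

\begin{lemma}
  \label{lemma:sweeps}
  If $0 \preceq B_j \preceq \nu I$ for all $j$, where $\nu \le 1$, then the
  iterates~\eqref{eqn:iteration} are $\kappa$-ordered with
  $\kappa = C (1 + \nu d)$.
\end{lemma}

Combining the two gives, for every $d \ge 1$, every $\theta_0$, and every $S$,
\begin{equation}
  \label{eqn:oracle}
  |\edf| + |\Risk - \ropt|
  \lesssim \sqrt{\ropt \log(2 + \nu d)} + \log(2 + \nu d).
\end{equation}
With a bounded number of blocks, or with a learning rate $\nu \lesssim 1/d$,
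early stopping therefore obeys the same bound as the tuning of one ridge
parameter. In general $\Risk / \ropt \to 1$ whenever
$\ropt / \log(2d) \to \infty$, with no condition on the design or the number of
iterations.

\subsection{Examples that attain the bounds}

One might suspect that the factor $\log d$ comes from allowing a stop in the
middle of a sweep. The first example shows that it does not.

\begin{theorem}
  \label{theorem:sweeps}
  Let $r, d \ge C$ and $\tau \in \{-1, 1\}$. There are $d$ orthogonal
  projections, a vector $\theta_0$, and an integer $N$ such that, for the cyclic
  order and $S = \{d, 2d, \ldots, Nd\}$,
  \begin{equation*}
    \ropt \le r
    \qquad \text{and} \qquad
    \tau \cdot \edf \gtrsim \sqrt{r \log \min\{r, d\}} .
  \end{equation*}
\end{theorem}

For $\tau = -1$ the excess optimism is negative. By \eqref{eqn:risk-bound}, the
tuned estimator then has smaller risk than every fixed stopping time in $S$.

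The second example handles oracle risks much smaller than $d$. It uses
coordinate descent and does stop within a sweep.

\begin{theorem}
  \label{theorem:coordinate}
  Let $k \ge C$ be an integer, $n = k + 5$, $d \ge 2^{29k}$, and
  $\tau \in \{-1, 1\}$. There are $d$ rank-one orthogonal projections on $\R^n$,
  a unit vector $e_0$, and an arithmetic progression
  $S \subset \{1, \ldots, d\}$ of length $2^{5k}$ with the following property.
  For the cyclic order and $\theta_0 = a e_0$ with $0 \le a \le 2^{k/2}$, every
  $s \in S$ has $R(s) = a^2 + 6 + o(1)$, and
  \begin{equation*}
    \edf = \frac{2k}{\pi} + O(1)
    + \tau a \bigg( \P(|Z_1| \le a) \sqrt{\frac{2k}{\pi}} + o(1) \bigg).
  \end{equation*}
  Here $o(1) \to 0$ as $k \to \infty$, uniformly in $a$ and $s$.
\end{theorem}

Take $a = 0$ and $k$ large. Every candidate has risk at most $7$, yet by
\eqref{eqn:near-identity} the tuned estimator has risk $4n/\pi + O(1)$, which is
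worse than that of $Y$ itself. \citet[Sec.~1.7]{TibshiraniRo19} question whether
uniform control of SURE's deviations can account for excess optimism. In this
example it cannot: those deviations, centered at $\norm{Z}^2$, have expected
maximum $O(1)$ by Lemma~\ref{lemma:maxima} below, while the excess optimism has
order $n$.

Next take $\tau = 1$ and $d = 2^{29k}$, so that $\log |S| \asymp \log d \asymp k$.
For $k \le a^2 \le 2^k$ the example attains \eqref{eqn:cad} up to a constant.
Nested training error alone thus permits no improvement of that bound in this
range. Taking $a^2$ to be any fixed multiple of $k$ shows that the condition
$\ropt / \log(2d) \to \infty$ for asymptotic optimality cannot be weakened.

\subsection{Proof of Theorem~\ref{theorem:range}}
\label{sec:proof-range}

Inequality~\eqref{eqn:oracle} gives $|\edf| \lesssim \sqrt{r \log d} + \log d$,
and \eqref{eqn:risk-bound} gives $\edf \ge -r/2$. These imply both upper bounds.

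If $r \ge d^{1/30}$, both claimed rates are of order $\sqrt{r \log d}$, and
Theorem~\ref{theorem:sweeps} attains them. Suppose $r < d^{1/30}$, and apply
Theorem~\ref{theorem:coordinate} with $a^2 = r - 7$. Let
$k_0 = \lfloor (\log_2 d)/29 \rfloor$, so that $2^{k_0} \ge r$ once $C_0$ is
large. The choice $k = k_0$ and $\tau = 1$ gives
$\edf \gtrsim \sqrt{r \log d} + \log d$.

For the infimum take $\tau = -1$ and $k = \min\{k_0, \lfloor r/4 \rfloor\}$.
Again $2^k \ge r$. Since $k \le r/4$, the negative term dominates, and
$-\edf \gtrsim \sqrt{rk} \asymp \min\{r, \sqrt{r \log d}\}$.

\subsection{Proof of Theorem~\ref{theorem:upper}}

Two processes are involved. One determines which candidate is selected, and the
other, $\xi_s$, determines the excess degrees of freedom. Since
$\tr(I - G_s) = 2 \tr H_s - \lfro{H_s}^2$, we have
\begin{equation}
  \label{eqn:sure-expansion}
  \sure(s) = \norm{Z}^2 + R(s) + X_s,
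  \qquad
  X_s = 2 Z^T G_s \theta_0 - q(I - G_s).
\end{equation}
The process $X_s$ depends only on the monotone matrices $G_s$. In contrast,
$H_s + H_s^T = I - G_s + H_s^T H_s$ gives
\begin{equation}
  \label{eqn:xi-expansion}
  \xi_s = \tfrac12 q(I - G_s) + \tfrac12 q(H_s^T H_s) - Z^T A_s \theta_0 ,
\end{equation}
and the last two terms also involve the orthogonal factor in the polar
decomposition of $A_s$. This is where $\kappa$ enters.

\begin{lemma}
  \label{lemma:maxima}
  Let $\rho > \ropt$ and $S_\rho = \{s \in S : R(s) \le \rho\}$. For a nested
  family, $\norm{\max_{s \in S_\rho} |X_s|}_{L^8} \lesssim \sqrt{\rho}$. For a
  $\kappa$-ordered family,
  $\norm{\max_{s \in S_\rho} |\xi_s|}_{L^8}
  \lesssim \sqrt{\rho \log(e\kappa)} + \log(e\kappa)$.
\end{lemma}

\begin{proof}
  Each $A_s$ is a contraction and $I - G_s = H_s^T + A_s^T H_s$, so
  $\lfro{I - G_s}^2 \le 4 \rho$ on $S_\rho$. Hence
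  \begin{equation*}
    c_s = \frac{\lfro{I - G_s}^2 - \theta_0^T G_s \theta_0 + \rho}{6 \rho}
  \end{equation*}
  lies in $[0, 1)$ for $s \in S_\rho$. Fix $s < t$ in $S_\rho$, and put
  $\Delta = G_s - G_t$ and $\eta = c_t - c_s$. Because
  $0 \preceq \Delta \preceq I$ and $\tr((I - G_s) \Delta) \ge 0$,
  \begin{equation}
    \label{eqn:clock}
    \norm{\Delta \theta_0}^2 + \lfro{\Delta}^2
    \le \theta_0^T \Delta \theta_0 + \lfro{\Delta}^2 \le 6 \rho \eta .
  \end{equation}
  It follows that $\norm{X_t - X_s}_{L^2} \lesssim \sqrt{\rho \eta}$.

  Suppose also that \eqref{eqn:ordered} holds, and let $D = H_t - H_s$. Then
  \eqref{eqn:clock} gives
  \begin{equation*}
    \norm{D \theta_0}^2 \le 6 \kappa \rho \eta
    \qquad \text{and} \qquad
    \norm{D}_{S_4}^4 = \lfro{D^T D}^2 \le \kappa^2 \lfro{\Delta}^2
    \le 6 \kappa^2 \rho \eta .
  \end{equation*}
  Moreover $\norm{H_s}_{S_4}^4 \le \opnorm{H_s}^2 \lfro{H_s}^2 \le 4 \rho$, and
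  the same holds for $H_t$. By H\"older's inequality for Schatten norms,
  \begin{equation*}
    \lfro{H_t^T H_t - H_s^T H_s} = \lfro{D^T H_t + H_s^T D}
    \lesssim \sqrt{\kappa \rho} \, \eta^{1/4}.
  \end{equation*}
  This controls the increments of all three terms of \eqref{eqn:xi-expansion}.
  By Gaussian hypercontractivity, a polynomial in $Z$ of degree at most two has
  $L^8$ norm at most $7$ times its $L^2$ norm. We conclude that
  \begin{equation*}
    \norm{X_t - X_s}_{L^8} \lesssim \sqrt{\rho} \, |c_t - c_s|^{1/4},
    \qquad
    \norm{\xi_t - \xi_s}_{L^8} \lesssim \sqrt{\kappa \rho} \, |c_t - c_s|^{1/4}.
  \end{equation*}

  Now let $W$ be any process on $S_\rho$ with
  $\norm{W_t - W_s}_{L^8} \le K |c_t - c_s|^{1/4}$. Group the indices $s$ by the
  dyadic interval of length $2^{-i}$ that contains $c_s$, and let $\pi_i(s)$ be
  the first member of the group of $s$. There are at most $2^i$ pairs
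  $(\pi_{i-1}(s), \pi_i(s))$, and $W_{\pi_i(s)} = W_s$ almost surely for large
  $i$. Therefore
  \begin{equation}
    \label{eqn:chaining}
    \Big\| \max_{s \in S_\rho} |W_s - W_{\pi_j(s)}| \Big\|_{L^8}
    \le \sum_{i > j} 2^{i/8} K 2^{-(i-1)/4} \lesssim K 2^{-j/8}.
  \end{equation}
  For $W = X$ take $j = 0$, and note that $\norm{X_s}_{L^8} \lesssim \sqrt{\rho}$
  because $\norm{G_s \theta_0} \le \norm{A_s \theta_0}$.

  For $W = \xi$ take $2^j \asymp \kappa^4$, which makes \eqref{eqn:chaining}
  $O(\sqrt{\rho})$. It remains to bound a maximum over $2^j$ indices. Each
  $\xi_s$ with $s \in S_\rho$ satisfies
  $\E[e^{\lambda \xi_s}] \le e^{C \rho \lambda^2}$ for $|\lambda| \le 1/C$. The
  largest absolute value among $m$ such variables has $L^8$ norm
  $O(\sqrt{\rho \log(em)} + \log(em))$; see
  \citep[Sec.~2.3]{CauchoisAlDu21} for both facts.
\end{proof}

We finish by peeling, as in \citep{CauchoisAlDu21}. Let
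$\rho_l = 2^l (\ropt + 1)$ and $X^*_l = \max_{s \in S_{\rho_l}} |X_s|$. Let $E_l$
be the event that $l$ is the smallest positive integer with
$R(\shat) \le \rho_l$. Comparing $\shat$ with the oracle in
\eqref{eqn:sure-expansion} shows that on $E_l$,
\begin{equation*}
  0 \le R(\shat) - \ropt \le 2 X_l^*,
  \qquad
  \big| \sure(\shat) - \norm{Z}^2 - \ropt \big| \le 3 X_l^* .
\end{equation*}
For $l \ge 2$ we also have $R(\shat) - \ropt \ge \rho_l / 4$ on $E_l$, so
Lemma~\ref{lemma:maxima} and Markov's inequality give
$\P(E_l) \lesssim \rho_l^{-4}$. Thus $\P(E_l) \lesssim 2^{-4l}$ for all
$l \ge 1$. By Cauchy--Schwarz, the left side of \eqref{eqn:curve} is at most
$C \sum_l 2^{-2l} \sqrt{\rho_l} \lesssim \sqrt{\ropt + 1}$. Together with
\eqref{eqn:edf}, this gives \eqref{eqn:near-identity}. In the same way,
\begin{equation*}
  |\edf| \le \sum_{l \ge 1} \E\big[ |\xi_{\shat}| \mathbf{1}_{E_l} \big]
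  \lesssim \sum_{l \ge 1} 2^{-2l}
  \Big( \sqrt{\rho_l \log(e \kappa)} + \log(e \kappa) \Big),
\end{equation*}
which proves \eqref{eqn:edf-upper}.

\subsection{Proof of Theorem~\ref{theorem:sweeps}}

We make each sweep act almost as a rotation. The rotation carries the bias to a
new coordinate at every sweep. A small departure from orthogonality makes the
training error respond to the noise in that same coordinate, with a sign of our
choice. The steady fall of the training error is then offset through the trace
term of SURE. We need two lemmas, proved in Section~\ref{sec:proof-tools}.

\begin{lemma}
  \label{lemma:products}
  Let $0 < \epsilon < 1$ and let $T \in \R^{p \times p}$ satisfy
  $\opnorm{T} \le 1 - \epsilon$. Then the map $T \oplus 0$ on
  $\R^p \oplus \R^p$ is a product of at most $C / \epsilon$ orthogonal
  projections of rank $p$.
\end{lemma}

\begin{lemma}
  \label{lemma:traces}
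  Let $f(1), \ldots, f(N)$ be real numbers of absolute value at most $F$. There
  is an orthogonal matrix $W$ of dimension $O(N(F + 1))$ with
  $\tr W^u = f(u) + O(N)$ for $1 \le u \le N$.
\end{lemma}

\paragraph{The construction}
Set
\begin{equation*}
  b = r/3, \quad m = \big\lfloor \min\{b, d\}^{1/20} \big\rfloor, \quad
  N = 4 m^3, \quad \delta = m^{-7}, \quad \alpha = 1 - 3 \delta .
\end{equation*}
We may assume that $m$ is large. Apply Lemma~\ref{lemma:traces} to
\begin{equation*}
  f(u) = \tfrac12 \alpha^{-u}
  \Big[ (\alpha^{2u} - 1) b - \delta \sqrt{b} \, m^{-2} (u - 3 m^3)^2 \Big]
  = O(\delta N b)
\end{equation*}
to obtain $W$. Let $V$ be the cyclic shift $e_i \mapsto e_{i+1}$ on $\R^{2N+1}$,
with coordinates indexed by $0, \ldots, 2N$. The orthogonal matrix
$U = V \oplus W$ acts on $\R^p$, where $p \lesssim \delta N^2 b + N \lesssim b/m$.
Since $\tr V^u = 0$, we have $\tr U^u = f(u) + O(N)$ for $1 \le u \le N$.

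Define $J \in \R^{p \times p}$ by
\begin{equation*}
  J e_u = -\tau e_{2u}, \quad J e_{2u} = -\tau e_u
  \qquad \text{for } N/2 < u \le N,
\end{equation*}
and let it vanish on all other basis vectors. The pairs $\{u, 2u\}$ are disjoint,
so $J$ is symmetric with $\opnorm{J} = 1$. Put
\begin{equation*}
  M = (I - \delta J)^{-1/2}, \qquad T = \alpha M^{-1} U M, \qquad
  a = \big( b - \lfro{M}^2 \big)^{1/2} = \sqrt{b} \, (1 + O(1/m)).
\end{equation*}
Then $\opnorm{T} \le \alpha \sqrt{(1 + \delta)/(1 - \delta)} \le 1 - \delta$. By
Lemma~\ref{lemma:products}, $T \oplus 0$ is a product of $C m^7 \le d$
projections on $\R^{2p}$. We take their complements as blocks, repeating the
last one until there are exactly $d$. After $u \ge 1$ sweeps the residual map is
$T^u \oplus 0$. With $\theta_0 = a e_0$, every candidate has risk at most
$a^2 + 5p \le r$.

\paragraph{The selected sweep}
Let $z \in \R^p$ consist of the first $p$ coordinates of $Z$, and let $z'$
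consist of the $2N+1$ coordinates on which $V$ acts. As $M e_0 = e_0$, we may
write $x = M(a e_0 + z) = a e_0 + M z$. The variable $D = \norm{x}^2 - b$ has
mean zero and variance $O(b)$. From $T^u = \alpha^u M^{-1} U^u M$ and the choice
of $f$,
\begin{align}
  \sure(ud)
  &= \alpha^{2u} \big( \norm{x}^2 - \delta Q_u \big)
  + 4p - 2 \alpha^u \tr U^u \nonumber \\
  &= b + 4p + \alpha^{2u} D + \delta \sqrt{b} \, m^{-2} (u - 3 m^3)^2
  - \delta \alpha^{2u} Q_u + O(N),
  \label{eqn:sweep-sure}
\end{align}
where $Q_u = (U^u x)^T J (U^u x)$. We have $U^u e_0 = e_u$, $e_u^T J e_u = 0$,
and $U^{-u} e_{2u} = e_u$. Hence, for $1 \le u \le N$,
\begin{equation*}
  Q_u = -2 \tau a \, (Mz)_u \, \indic{u > N/2} + O(\norm{z'}^2),
  \qquad
  (Mz)_u = z_u + O(\delta \norm{z'}).
\end{equation*}

Let $E$ be the event that $|D| \le \sqrt{mb}$, that
$\max_{0 \le i \le 2N} |z_i| \le \sqrt{m}$, and that every run of $m$ consecutive
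indices in $\{1, \ldots, N\}$ contains some $u$ with
$\tau z_u \le -\sqrt{\log m}$. A single index has this last property with
probability at least $m^{-2/3}$. Chebyshev's inequality and union bounds
therefore give $\P(E^c) \lesssim 1/m$.

On $E$, divide \eqref{eqn:sweep-sure} by $\delta \sqrt{b}$ and use
$\alpha^{2u} = 1 - 6 \delta u + O(\delta^2 N^2)$. The remainder of this expansion
contributes $O(\delta N^2 \sqrt{m}) = O(1)$. The term $O(N)$ contributes $O(1)$
because $\sqrt{b} \ge m^{10}$. Also
$\alpha^{2u} Q_u / \sqrt{b} = -2 \tau z_u \indic{u > N/2} + O(1)$. Completing the
square, we find that the selected number of sweeps $\uhat$ minimizes
\begin{equation*}
  m^{-2} (u - u_1)^2 + 2 \tau z_u \indic{u > N/2} + O(1),
  \qquad u_1 = 3 m^3 + 3 m^2 D / \sqrt{b}.
\end{equation*}
Since $|u_1 - 3 m^3| \le 3 m^{5/2}$, the integers within $m$ of $u_1$ lie in
$(N/2, N]$. One of them has $\tau z_u \le -\sqrt{\log m}$. Comparing $\uhat$ with
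it shows that $\tau z_{\uhat} \le -\sqrt{\log m} + O(1)$ on $E$. The contribution
of $E^c$ to $\E[z_{\uhat}]$ is $O(\sqrt{(\log N)/m})$ by Cauchy--Schwarz, and so
\begin{equation}
  \label{eqn:selected-noise}
  -\tau \, \E[z_{\uhat}] \ge \sqrt{\log m} - C .
\end{equation}

\paragraph{The excess degrees of freedom}
We have $\xi_{ud} = q(I) - q(T^u \oplus 0) - a z^T T^u e_0$. The first term does
not depend on $u$ and has mean zero. The maximal inequality used at the end of
the proof of Lemma~\ref{lemma:maxima} gives
\begin{equation*}
  \E \max_{u \le N} |q(T^u \oplus 0)| \lesssim \sqrt{p \log N} + \log N
  \lesssim \sqrt{b}.
\end{equation*}
Finally, $T^u e_0 = \alpha^u M^{-1} e_u$, so
$z^T T^u e_0 = z_u + O(\delta N \norm{z'})$. Hence
$\edf = -a \E[z_{\uhat}] + O(\sqrt{b})$, and \eqref{eqn:selected-noise} yields
$\tau \cdot \edf \gtrsim \sqrt{b \log m}$, as required.

\subsection{Proof of Theorem~\ref{theorem:coordinate}}

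We now prescribe the two polar factors of the residual map separately. The
positive factor decides which candidate SURE selects, and the orthogonal factor
decides the loss.

\paragraph{The construction}
Let $m = 2^k$, $p = k + 3$, $N = m^5$, $\gamma = m^{-3}$, and $\delta = m^{-14}$.
Write $\R^p = \R e_0 \oplus \R^k \oplus \R^2$. The remaining two coordinates of
$\R^n$ are auxiliary. Let $v_1, v_2, \ldots$ run periodically through the $m$
unit vectors $k^{-1/2} \{-1, 1\}^k$ of the middle summand. For $1 \le u \le N$
define
\begin{equation*}
  J_u = \tfrac12 (e_0 v_u^T + v_u e_0^T), \qquad
  \Gamma_u = I - \delta (u I + J_u), \qquad
  h(u) = \tfrac{\gamma}{2} (u - p/\gamma)^2 \le m^7 .
\end{equation*}
Let $U_u$ be the rotation of $\R^p$ that sends $e_0 \mapsto -\tau v_u$ and
$v_u \mapsto \tau e_0$, fixes the vectors of $\R^k$ orthogonal to $v_u$, and turns
the summand $\R^2$ through the angle $\phi_u \in [0, \pi]$ with
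$4(1 - \cos \phi_u) = \delta h(u)$. Our target residual maps are
$\bar{A}_u = U_u \Gamma_u^{1/2}$, with $\bar{A}_0 = \Gamma_0 = I$.

Since $\opnorm{J_u} = 1/2$, we have $0 \prec \Gamma_u \preceq \Gamma_{u-1}$. Thus
$\bar{A}_u \bar{A}_{u-1}^{-1}$ is a contraction with positive determinant. Its
positive polar factor is a product of $p$ maps that each shrink one direction,
and its orthogonal factor is a product of at most $p/2$ plane rotations. Each of
these at most $2p$ maps is a contraction on some plane and the identity on the
orthogonal complement.

Multiply each of these maps by $1 - m^{-23}$ on its plane, and apply
Lemma~\ref{lemma:products} to that plane together with the two auxiliary
coordinates. The resulting blocks have rank two, so each step is equivalent to
two rank-one steps in orthogonal directions. One transition takes at most
$C p m^{23} \le m^{24}$ steps. By repeating steps we make it take exactly
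$m^{24}$, and we bring the total number of blocks up to $d$. Let
$S = \{u m^{24} : 1 \le u \le N\}$. The $u$th candidate has residual map
$A'_u \oplus 0$, and because all factors are contractions,
\begin{equation}
  \label{eqn:approximation}
  \opnorm{A'_u - \bar{A}_u} \le 2 p N m^{-23} \le m^{-17}.
\end{equation}

\paragraph{The selected step}
Let $y$ be the component of $Y$ in $\R^p$, and let $Z_0 = e_0^T Z$ and
$Y_0 = a + Z_0$. Then
\begin{equation*}
  \norm{\bar{A}_u y}^2
  = \norm{y}^2 - \delta \big( u \norm{y}^2 + Y_0 \, v_u^T Z \big).
\end{equation*}
We have $\tr U_u = p - 2 - \delta h(u)/2$ and $\tr(U_u J_u) = 0$. Moreover,
$\Gamma_u^{1/2}$ is within $O(\delta^2 N^2)$ of
$I - \frac{\delta}{2}(uI + J_u)$ in operator norm. It follows that
\begin{equation*}
  -2 \tr \bar{A}_u
  = -2(p - 2) + \delta \big( h(u) + (p - 2) u + O(m^{-2}) \big).
\end{equation*}
Let $E$ be the event that $\norm{y}^2 + 2 \le m^2$ and $|Y_0| \ge m^{-1/2}$.
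Since $\E \norm{y}^2 \le 2m$, we have $\P(E^c) \lesssim m^{-1/2}$. On $E$, the
error~\eqref{eqn:approximation} changes SURE by $O(m^{-15}) = O(\delta / m)$.
Dividing by $\delta$ and dropping terms free of $u$, we see that the selected
index $\uhat$ minimizes
\begin{equation*}
  \tfrac{\gamma}{2} (u - u_1)^2 - Y_0 \, v_u^T Z + O(1/m),
  \qquad u_1 = (\norm{y}^2 + 2)/\gamma \in [0, N].
\end{equation*}
Each of the $m$ vectors occurs as $v_u$ for some $u \in \{1, \ldots, N\}$ within
$m$ of $u_1$, and there the quadratic term is at most $1/m$. Let
\begin{equation*}
  \Lambda = \max_u |v_u^T Z| = k^{-1/2} \sum_{i=1}^k |Z_i|,
\end{equation*}
where $Z_1, \ldots, Z_k$ are the coordinates in the middle summand. The
comparison gives $v_{\uhat}^T Z = \sign(Y_0) \Lambda + O(m^{-1/2})$ on $E$, while
$|v_{\uhat}^T Z| \le \Lambda$ always. The variable $\Lambda$ is independent of
$Y_0$, with mean $\sqrt{2k/\pi}$, variance at most $1$, and fourth moment
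$O(k^2)$. Also $\E[\sign(Y_0)] = \P(|Z_1| \le a)$. Using Cauchy--Schwarz on $E^c$,
we obtain
\begin{equation}
  \label{eqn:selected-moments}
  \E[v_{\uhat}^T Z] = \P(|Z_1| \le a) \sqrt{2k/\pi} + o(1),
  \qquad
  \E[(v_{\uhat}^T Z)^2] = 2k/\pi + O(1).
\end{equation}

\paragraph{The excess degrees of freedom}
We have $\phi_u \lesssim m^{-3}$ and $\opnorm{\Gamma_u - I} \lesssim m^{-9}$. Up to
an error $O(m^{-3})$ in operator norm, the $u$th residual map is therefore a
quarter turn in the plane of $e_0$ and $v_u$, zero on the auxiliary coordinates,
and the identity elsewhere. As $a^2 \le m$, its risk is $a^2 + 4 + 2 + o(1)$.
Likewise, the value of $\xi$ at the $u$th candidate is
\begin{equation*}
  Z_0^2 + (v_u^T Z)^2 + \norm{Z_{\textup{aux}}}^2 - 4 + \tau a \, v_u^T Z
  + O\big( m^{-3} (\norm{Z}^2 + n + a \norm{Z}) \big).
\end{equation*}
Setting $u = \uhat$ and applying \eqref{eqn:selected-moments} completes the
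proof.

\subsection{Proof of Lemma~\ref{lemma:sweeps}}
\label{sec:proof-sweeps}

We adapt the argument of \citet{Sakai95}, comparing both endpoints with an
iterate from the sweep that makes the least progress. Fix $x \in \R^n$, and let
$x_t = A_t x$ and $g_t = x_{t-1}^T B_{j_t} x_{t-1}$. Then
\begin{equation*}
  \norm{x_t - x_{t-1}}^2 \le \nu g_t,
  \qquad
  \norm{x_{t-1}}^2 - \norm{x_t}^2 = 2 g_t - \norm{x_t - x_{t-1}}^2 \ge g_t .
\end{equation*}
In particular the family is nested. For $s < t$ put
$\Delta = \norm{x_s}^2 - \norm{x_t}^2 \ge \sum_{s < u \le t} g_u$. We must show
that $\norm{x_s - x_t}^2 \lesssim (1 + \nu d) \Delta$.

If $t - s \le d$, then Cauchy--Schwarz gives
\begin{equation}
  \label{eqn:short}
  \norm{x_s - x_t}^2 \le \nu d \sum_{s < u \le t} g_u .
\end{equation}
Any interval splits into at most two such pieces and a run of complete sweeps.
We may therefore assume that $(s, t]$ consists of $K \ge 1$ complete sweeps. In
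one of them the $g_u$ sum to at most $\Delta / K$. Let $y$ be the iterate at the
start of that sweep. By \eqref{eqn:short},
\begin{equation*}
  \sum_{j=1}^d y^T B_j y
  \le \sum_{u \text{ in the sweep}}
  \big( 2 g_u + 2 \nu \norm{x_{u-1} - y}^2 \big)
  \le 2 (1 + \nu^2 d^2) \frac{\Delta}{K}.
\end{equation*}
Each block is used exactly $K$ times in $(s, t]$, and hence
\begin{equation*}
  \sum_{s < u \le t} |y^T (x_{u-1} - x_u)|
  \le \sum_{s < u \le t} \sqrt{g_u \, y^T B_{j_u} y}
  \le \sqrt{2} \, (1 + \nu d) \Delta .
\end{equation*}
As $y$ is one of the iterates, the left side bounds
$|y^T(x_s - y)| + |y^T(x_t - y)|$. Apply the identity
$\norm{w - y}^2 = \norm{w}^2 - \norm{y}^2 - 2 y^T (w - y)$ with $w = x_s$ and
$w = x_t$, and use $\norm{x_t} \le \norm{y}$. This gives
\begin{equation*}
  \tfrac12 \norm{x_s - x_t}^2
  \le \norm{x_s - y}^2 + \norm{x_t - y}^2
  \le \Delta + 2 \sqrt{2} \, (1 + \nu d) \Delta .
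\end{equation*}

\subsection{Proofs of Lemmas~\ref{lemma:products} and~\ref{lemma:traces}}
\label{sec:proof-tools}

Factorizations like the one in Lemma~\ref{lemma:products} are
known~\citep{Oikhberg99}; we include the short proof. Let
$K = \lceil 3/\epsilon \rceil$ and $\phi_i = \pi i / (2K)$. Then
$\beta = \cos^{2K}(\phi_1) \ge 1 - \pi^2/(4K) \ge 1 - \epsilon$, so $T = \beta U P$
with $U$ orthogonal and $0 \preceq P \preceq I$. Project successively onto the
ranges of the following isometries from $\R^p$ to $\R^p \oplus \R^p$:
\begin{gather*}
  w \mapsto (w, 0), \qquad
  w \mapsto \big( P^{1/2} w, (I - P)^{1/2} w \big), \\
  w \mapsto (w \cos \phi_i, \, w \sin \phi_i) \ \ (i = 0, \ldots, K), \qquad
  w \mapsto (U w \sin \phi_i, \, w \cos \phi_i) \ \ (i = 1, \ldots, K).
\end{gather*}
The first three projections send $(x, x')$ to $(Px, 0)$. Each later one
multiplies the parameter $w$ by $\cos \phi_1$. The next $K$ therefore lead to
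$\beta^{1/2} (0, Px)$, and the last $K$ lead to $\beta (UPx, 0) = (Tx, 0)$.

For Lemma~\ref{lemma:traces}, let $\ell = 2N + 1$ and $\omega = e^{2 \pi i / \ell}$.
For $|j| \le N$ set
\begin{equation*}
  w_j = \frac{2}{\ell} \sum_{u=1}^N f(u) \cos(2 \pi j u / \ell).
\end{equation*}
Then $w_{-j} = w_j$ and $|w_j| \le F$. For $1 \le u \le N$ we have
$\sum_j w_j \omega^{ju} = f(u)$ and $\sum_j \omega^{ju} = 0$. The integers
$n_j = \lceil F \rceil + \lceil w_j \rceil$ are nonnegative and symmetric in $j$,
so there is a real orthogonal matrix $W$ having each eigenvalue $\omega^j$ with
multiplicity $n_j$. Its dimension is at most $2 \ell (F + 1)$, and
$|\tr W^u - f(u)| \le \ell$.

\end{document}
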